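# Retraining on Consumed Quantum Data via Classical Twins: Near-Quadratic Copy Cost for Data-Independent Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**—The reference for unlearning is retraining without the forget data, but quantum training states are consumed by measurement. The shadow-based remedy of Ding, Huang, and Xing uses a number of copies exponential in the light cone of the circuit, and its guarantee needs local strong convexity. We show that retraining itself can be recovered. For data drawn from a known prior, each node measures copies one at a time and stores a classical description of a substitute state, called a twin. With $\tilde O(Q^2)$ copies per state, every adaptive procedure that uses $Q$ single-copy shots with boundedly many outcomes has, on average over the prior, nearly the same distribution on the twins as on the true states. The twins are made without knowing the procedure or the request. The bound needs no convexity and is independent of the number of qubits, the depth, and the light cone. Without a prior, it holds for every dataset when the procedure is known and the request is drawn independently from a known law. We prove that $\Omega(Q^2)$ copies are necessary for some procedures. The results concern copies, and we do not claim efficient computation.

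**Index Terms**—Quantum federated learning, machine unlearning, pretty good measurement, single-copy measurements, copy complexity.

## I. Introduction

A quantum neural network (QNN) is trained by measuring copies of its training states, and each round chooses its measurements from the outcomes of earlier rounds. Had some states been absent, training would have followed another path and measured other observables. A node without quantum memory cannot go back and measure them. Whatever it needs for a later deletion must be recorded classically before the request is known.

Ding, Huang, and Xing [1] posed the problem of minimizing the copies spent on this record. Their method, SHADE, stores classical shadows [2] and applies one Newton step. Its copy bound grows as $4^{|\Lambda|}$ in the size of the light cone $\Lambda$. Its error bound assumes local strong convexity and has a term that further copies do not reduce. This leaves open whether a deep, nonconvex QNN can forget at a cost polynomial in the cost of training.

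General prediction methods do not settle this question. A run of $Q$ adaptive shots can reach exponentially many observables. Dimension-free shadow tomography [3], [4] estimates all of them from $\mathrm{poly}(Q)$ copies, but it measures many copies jointly. With one copy at a time, shadow tomography can be exponentially costly [5]. PAC learning of states [6] predicts independently drawn measurements at a cost linear in the number of qubits. Adaptive prediction from Clifford shadows [7] needs observables with rapidly decaying spectra. For shots with exponentially many outcomes, measuring first is known to fail [8].

Retraining, however, follows only one path of measurements. We design **Twin**-based **E**rasure (TWINE) to reproduce the law of that path. A node repeatedly applies the pretty good measurement (PGM) of its current posterior to one copy, and finally samples a state from the posterior. A request is served by retraining on these twins. The main difficulty is that the path depends on the unknown states, so it may steer toward the observables on which the twins are wrong. Treating the shots one after another gives a bound of order $Q^3$. We control the path at all dyadic scales and reach the optimal exponent, two.

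The measurement is the sequential PGM of Jeronimo, Huang, and Liu [3], run on single copies instead of large blocks. That one PGM serves many estimation targets is the theme of [9]–[12], and passing from priors to worst-case states by minimax follows [13], [11], [3]. The new results are the following.

- For every finitely supported prior, twins made from $S$ copies per state reproduce each procedure of $Q$ adaptive single-copy shots with $r$ outcomes. The expected squared Hellinger error is $O(rQ/\sqrt S)+\tilde O(r^2Q^2/S)$, in any dimension (Theorem 1).
- Consequently, retraining is available for every fixed request, and erasure is exact for product priors. For a known procedure and a known law of data-independent requests, no prior is needed (Corollaries 1 and 2).
- For binary shots, the rate $Q/\sqrt S$ is optimal among substitute datasets, and any unlearning rule based on single-copy measurements needs $\Omega(Q^2)$ copies for some procedure (Theorem 2).

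## II. System Model and Problem Formulation

### A. System Model

Nodes joined by classical links hold a dataset $D=(\rho_1,\dots,\rho_N)$ of $n$-qubit states, which may be mixed. Labels are classical and known, and we suppress them. A node can apply any measurement (POVM) to one copy of one state, and it keeps no quantum information afterward.

Fix $r\ge2$. A *setting* $x$ consists of an index $i$ and a POVM $(E_1,\dots,E_r)$. A *shot* with this setting consumes a copy of $\rho_i$ and returns $a$ with probability $p^x_a(D)=\mathrm{Tr}[E_a\rho_i]$.

A *$Q$-shot procedure* makes $Q$ shots in total. It chooses each setting from the earlier outcomes and an independent random seed. Its *transcript* consists of the seed and the outcomes $Y_1,\dots,Y_Q$, and $P_D$ denotes the law of the transcript. The trained model is a function of the transcript. Parameter-shift training of a QNN with one readout qubit is such a procedure with $r=2$, whatever its circuit, loss, and optimizer.

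We compare laws by the squared Hellinger distance
$$h(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\in[0,2].$$
It does not increase under post-processing. The total variation distance is at most $\sqrt h$, and every event $A$ satisfies
$$q(A)\le2p(A)+2h(p,q).\tag{1}$$
Constants in $O(\cdot)$ are absolute, $\tilde O(\cdot)$ hides logarithmic factors, and $\log$ is natural.

### B. Problem Formulation

Before any request, the nodes measure $S$ copies of each state and keep a classical record. A request then names a forget set $F\subseteq\{1,\dots,N\}$. Retraining would run a $Q$-shot procedure on fresh copies of the states outside $F$. Let $P^F_D$ be the law of the resulting model.

We seek a small $S$ for which the record yields a dataset $D'$, described classically, with
$$\mathbb E\,h\bigl(P^F_D,P^F_{D'}\bigr)\le\eta.\tag{2}$$
We consider two regimes.

- *Known source.* The dataset is drawn from a known, finitely supported prior $\mu$. Eq. (2) must hold for every fixed request and procedure, with the expectation over $D$ and $D'$. The size of the support will enter no bound.
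- *Known request law.* The procedure is known, and $F$ is drawn from a known law, independently of the data and the record. Eq. (2) must hold for every dataset, with the expectation over $F$ and $D'$.

Section V shows that a guarantee for every dataset and every request can require exponentially many copies.

## III. TWINE: Twin-based Erasure

### A. Sequential Recording

Recording starts from the prior $\mu$ and consists of $S$ *sweeps*. Each sweep measures one copy of $\rho_1,\dots,\rho_N$ in turn.

When state $i$ is due, let $\nu$ be the current posterior, $\nu_i$ its marginal on $\rho_i$, and $\sigma=\mathbb E_\nu\rho_i$. The node measures
$$G_\omega=\nu_i(\omega)\,\sigma^{-1/2}\omega\,\sigma^{-1/2},\qquad\omega\in\operatorname{supp}\nu_i,\tag{3}$$
with inverses taken on the support of $\sigma$, and updates $\nu$ by Bayes' rule. The projector onto the kernel of $\sigma$ completes the POVM. That outcome has probability zero under the prior, and it is ignored if it occurs.

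Given the record of the first $t$ sweeps, the remaining sweeps form the same process started from the current posterior. We call this the *restart property*.

### B. Drawing the Twins

After the last sweep, $D'=(\rho_1',\dots,\rho_N')$ is drawn from the posterior. Thus $D$ and $D'$ are independent and identically distributed given the record. Only $D'$ is stored. A twin need not be close to its original in trace distance.

For a product prior, the posterior remains a product. Each twin is then made at its own node, when its state is produced, without communication. A correlated prior requires the states to be available over a common period, during which the nodes exchange classical outcomes.

### C. Retraining and Erasure

On a request $F$, the nodes erase the twins in $F$ and the server discards the model. The unchanged training procedure is then run on the remaining twins. Its shots are simulated classically or taken on newly prepared copies of the twins.

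## IV. Theoretical Analysis

Propositions 1 and 2 concern one setting fixed in advance. Propositions 3 and 4 are classical statements about sequences of outcomes. Theorem 1 combines them to handle adaptive settings.

**Proposition 1.** *Let one measurement (3) on state $i$ update $\nu$ to $\nu'$. Fix $0\le E\le I$, and put $u=\sqrt{\mathrm{Tr}[E\rho_i]}$, $c=(\mathbb E_\nu u^2)^{1/2}$, and $V=\operatorname{Var}_\nu u$.*

*(a) $\mathbb E\operatorname{Var}_{\nu'}u\le V-V^3$.*

*(b) Let $0<\varepsilon\le1$, and let $B$ be a set of values of $\rho_i$ contained in $\{u\ge c+\varepsilon\}$ or in $\{u\le c-\varepsilon\}$. If $\pi=\nu(B)\ge\beta>0$, then*
$$\mathbb E\log(\nu'(B)+\beta)\le\log(\pi+\beta)-\pi\varepsilon^4/12.$$

*Proof.* If $c=0$, then (a) is trivial and (b) is vacuous. Assume $c>0$ and write $\rho=\rho_i$. The outcome $X$ has law $\nu_i$, since $\mathrm{Tr}[G_\omega\sigma]=\nu_i(\omega)$.

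We begin with a standard PGM estimate (compare [12]). For a real function $g$, the operator $A=\mathbb E[g(\rho)\rho]$ is supported on the support of $\sigma$, and
$$\mathbb E[g(\rho)g(X)]=\|\sigma^{-1/4}A\sigma^{-1/4}\|_F^2.$$
Also $\|\sigma^{1/4}E\sigma^{1/4}\|_F^2=\mathrm{Tr}[\sigma^{1/2}E\sigma^{1/2}E]\le\mathrm{Tr}[\sigma E]=c^2$. The Cauchy–Schwarz inequality for $\mathrm{Tr}[AE]$ therefore gives
$$\mathbb E[g(\rho)g(X)]\ge\bigl(\mathbb E[g\,u^2]\bigr)^2/c^2.\tag{4}$$

(a) Take $g=u-\bar u$, where $\bar u=\mathbb Eu\le c$. Since $\bar u\,\mathbb Eu^3\ge c^4$,
$$\mathbb E[gu^2]\ge c^4/\bar u-\bar uc^2=c^2V/\bar u\ge cV.$$
By (4) and Cauchy–Schwarz,
$$V^4\le\bigl(\mathbb E[g(\rho)g(X)]\bigr)^2\le V\cdot\operatorname{Var}\bigl(\mathbb E[u\mid X]\bigr).$$
The law of total variance gives (a).

(b) Take $g=\mathbf 1_B-\pi$. On $B$, the difference $u^2-c^2$ has a fixed sign and magnitude at least $c\varepsilon$. Hence $|\mathbb E[gu^2]|\ge\pi c\varepsilon$, and (4) gives
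$$\Pr[\rho\in B,\ X\in B]\ge\pi^2(1+\varepsilon^2).$$
The variable $Z=(\nu'(B)+\beta)/(\pi+\beta)$ thus has mean one and satisfies $\mathbb E[Z\mid X\in B]\ge1+\varepsilon^2/2$.

The function $\varphi(z)=z-1-\log z$ is nonnegative, convex, and increasing for $z\ge1$. It satisfies $\varphi(1+y)\ge y^2/3$ for $0\le y\le1/2$. By Jensen's inequality on $\{X\in B\}$,
$$-\mathbb E\log Z=\mathbb E\varphi(Z)\ge\pi\,\varphi(1+\varepsilon^2/2)\ge\pi\varepsilon^4/12.\qquad\blacksquare$$

Adaptive procedures require control of rare large errors. For this purpose, define
$$w(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^4.$$

**Proposition 2.** *Fix a prior and an integer $T\ge1$.*

*(a) For every $u$ as in Proposition 1, the expected posterior variance of $u$ after $T$ sweeps is at most $(2T)^{-1/2}$.*

*(b) For every setting $x$, there is a distribution $\hat p^x$ on $\{1,\dots,r\}$, determined by the first $2T$ sweeps, with*
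$$\mathbb E\,w\bigl(p^x(D),\hat p^x\bigr)=O\bigl(r\log^2(2T)/T\bigr).$$

*Proof.* (a) No measurement increases the expected posterior variance $v$. By Proposition 1(a) and Jensen's inequality, a measurement on the relevant state lowers it to at most $v-v^3$. So $v^{-2}$ grows by at least two per sweep.

(b) Let $x$ act on state $i$. For $T\le t<2T$, let $\mathcal G_t$ be the record just before state $i$ is measured in sweep $t+1$. Let $\mathcal G_{2T}$ be the record after $2T$ sweeps. Sums and maxima over $t$ below range over $T\le t<2T$. Fix an outcome $a$, and put $u=\sqrt{p_a^x(D)}$ and $c_t=\mathbb E[u^2\mid\mathcal G_t]^{1/2}$.

We first show that $c_t$ moves little. With $\bar u=\mathbb E[u\mid\mathcal G_T]$, the triangle inequality in $L^2$ gives
$$(c_t-\bar u)^2\le\mathbb E[(u-\bar u)^2\mid\mathcal G_t].$$
The right side is a nonnegative martingale, with mean at most $T^{-1/2}$ by (a). Doob's maximal inequality gives $\Pr[\max_t|c_t-\bar u|\ge y]\le T^{-1/2}y^{-2}$, and hence $\mathbb E\max_t|c_t-\bar u|\le2T^{-1/4}$.

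Fix $\varepsilon\in[T^{-1/4},1]$, and divide the line into cells $J_k=[k\varepsilon,(k+1)\varepsilon)$. The sequence $c_t$ visits at most $2+2\max_t|c_t-\bar u|/\varepsilon$ cells, which is at most six in expectation.

Let $B$ be either $\{u\ge(k+2)\varepsilon\}$ or $\{u\le(k-1)\varepsilon\}$, and put $\pi_t=\Pr[B\mid\mathcal G_t]$. The process $\log(\pi_t+1/T)$ is a supermartingale with values in an interval of length $\log(T+1)$. Whenever $c_t\in J_k$ and $\pi_t\ge1/T$, Proposition 1(b) shows that its expected decrease is at least $\pi_t\varepsilon^4/12$. Summing the decreases from the first visit to $J_k$, which is a stopping time, gives
$$\mathbb E\sum_t\pi_t\,\mathbf 1\{c_t\in J_k,\ \pi_t\ge1/T\}\le\frac{12\log(T+1)}{\varepsilon^4}\Pr[J_k\text{ is visited}].$$

If $c_t\in J_k$ and $|u-c_t|\ge2\varepsilon$, one of the two events $B$ occurs. We sum over both events and all cells. The terms with $\pi_t<1/T$ contribute at most two in total, so
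$$\sum_t\Pr[|u-c_t|\ge2\varepsilon]\le2+144\,\varepsilon^{-4}\log(T+1).$$
For $\varepsilon<T^{-1/4}$, bound the left side by $T$. Integrating against $64\varepsilon^3\,d\varepsilon$ over $[0,1]$ yields
$$\sum_t\mathbb E(u-c_t)^4=O(\log^2(2T)).$$
Finally, sum over $a$, choose the best of the $T$ values of $t$, and set $\hat p^x=\mathbb E[p^x(D)\mid\mathcal G_t]$. $\blacksquare$

According to **Proposition 2(b)**, fourth moments decay at the square of the rate of the variance, up to logarithms. The next statement turns this into a bound on likelihood ratios. A quantity indexed by $j$ is *predictable* if it is determined before the $j$-th outcome is drawn.

**Proposition 3.** *Let $Y_1,\dots,Y_L\in\{1,\dots,r\}$ be adapted to a filtration, with conditional laws $p_j$. Let the distributions $\hat p_j$ and the indicators $\chi_j\in\{0,1\}$ be predictable. For $0<\alpha\le1$, put*
$$s=\frac{\alpha}{9rL},\qquad q_j(a)=\frac{\hat p_j(a)+s}{1+rs}.\tag{5}$$
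*Then, with $W=\sum_j\mathbb E[\chi_j\,w(p_j,\hat p_j)]$,*
$$\Pr\Bigl[\sum_j\chi_j\log\frac{p_j(Y_j)}{q_j(Y_j)}>\alpha\Bigr]=O\bigl(rLW/\alpha^5\bigr).$$

*Proof.* Consider one step and omit $j$. Put $v=h(p,\hat p)$, $\ell_a=p_a+\hat p_a+2s$, and $\zeta_a=(p_a-\hat p_a)/\ell_a\in(-1,1)$. Then
$$\ell_a\zeta_a^2\le2(\sqrt{p_a}-\sqrt{\hat p_a})^2,\qquad\sum_a\ell_a\zeta_a=0,\qquad p_a=\tfrac12\ell_a(1+\zeta_a)-s.$$
Together with $\ell_a\ge\max\{p_a,2s\}$, these give
$$\sum_ap_a\zeta_a\le v+rs,\qquad\sum_ap_a\zeta_a^2\le2v,\qquad\sum_ap_a\zeta_a^4\le\frac{2w(p,\hat p)}s.\tag{6}$$
Whenever $\zeta_a\le1/2$,
$$\log\frac{p_a}{q_a}\le rs+\log\frac{1+\zeta_a}{1-\zeta_a}\le rs+2\zeta_a+\zeta_a^2.$$

Let $\zeta^{(j)}$ be $\chi_j$ times the value of $\zeta$ at the outcome $Y_j$. Put $\xi_j=2\zeta^{(j)}+(\zeta^{(j)})^2$, $d_j=\xi_j-\mathbb E_{j-1}\xi_j$, and $U=\sum_j\chi_jv_j$. By (6), $\mathbb E_{j-1}\xi_j\le4\chi_jv_j+2rs$. If every $\zeta^{(j)}$ is at most $1/2$, the sum in the statement is therefore at most
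$$\alpha/3+4U+\sum_jd_j.$$
It remains to bound three events.

First, by (6) and Markov's inequality, some $\zeta^{(j)}$ exceeds $1/2$ with probability at most $32W/s$.

Second, $h^2\le rw$ and Cauchy–Schwarz give $\mathbb EU^2\le rLW$. Hence $\Pr[4U>\alpha/3]\le144\,rLW/\alpha^2$.

Third, the Burkholder–Rosenthal inequality [14] states that martingale differences satisfy
$$\mathbb E\Bigl(\sum_jd_j\Bigr)^4=O\Bigl(\mathbb E\Bigl(\sum_j\mathbb E_{j-1}d_j^2\Bigr)^2+\sum_j\mathbb Ed_j^4\Bigr).$$
Since $|\xi_j|\le3|\zeta^{(j)}|$, Eq. (6) bounds the right side by $O(\mathbb EU^2+W/s)=O(rLW/\alpha)$. So $\Pr[\sum_jd_j>\alpha/3]=O(rLW/\alpha^5)$. $\blacksquare$

The last tool is a stopped form of Jayram's chain rule for the Hellinger distance [15].

**Proposition 4.** *Let $P$ and $P'$ be laws of $(Y_1,\dots,Y_Q)$ with conditional laws $p_j$ and $p_j'$. For predictable indicators $\chi_1\ge\dots\ge\chi_Q$,*
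$$h(P,P')\le8\,\mathbb E_P\sum_j\chi_j\,h(p_j,p_j')+4P[\chi_Q=0].$$

*Proof.* The divergence $\Delta(p,q)=\sum_a(p_a-q_a)^2/(p_a+q_a)$ satisfies $h\le\Delta\le2h$. Here and below, terms with zero denominator are omitted. Put
$$\lambda_j=\frac{P(Y_{\le j})}{P(Y_{\le j})+P'(Y_{\le j})}.$$
Then $\lambda_0=1/2$ and $\mathbb E_P\lambda_Q-1/2=\Delta(P,P')/4$.

Given the past, write $\lambda=\lambda_{j-1}$ and $\bar p=\lambda p_j+(1-\lambda)p_j'$. The conditional mean of $\lambda_j-\lambda$ under $P$ is
$$\lambda\Bigl(\sum_a\frac{p_j(a)^2}{\bar p(a)}-1\Bigr)=\lambda(1-\lambda)^2\sum_a\frac{(p_j(a)-p_j'(a))^2}{\bar p(a)}\le\Delta(p_j,p_j'),$$
because $\bar p\ge\lambda(1-\lambda)(p_j+p_j')$. The increments with $\chi_j=0$ telescope to at most $\mathbf 1\{\chi_Q=0\}$. Summing all increments proves the claim. $\blacksquare$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $D$ be drawn from any finitely supported prior, in any dimension, and let $D'$ be its twin after $S\ge1$ sweeps. Every $Q$-shot procedure with $r$ outcomes per shot satisfies*
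$$\mathbb E\,h(P_D,P_{D'})\le\eta(Q,S):=\frac{48\,rQ}{\sqrt S}+\frac{C_0\,r^2Q^2\log^9(2S)}{S}.\tag{7}$$

*Proof.* The left side is an average over the seed, so we may assume that the procedure is deterministic. Write $x(y)$ for its setting after the history $y$. In addition to $D$, the record, and $D'$, draw $Y\sim P_D$, independently of the record and $D'$ given $D$.

The plan is to show that, outside a rare event, the law of each prefix of $Y$ is dominated by a law computed from an early part of the record. Later sweeps then see the next setting as if it had been fixed in advance. This change of measure resembles max-information arguments in adaptive data analysis [16].

*Step 1: blocks and stages.* Let $m=\lfloor\log_2Q\rfloor+1$. For $1\le b\le Q$, let $L_b$ be the largest power of two dividing $b$, and let
$$I_b=\{b-L_b+1,\dots,b\}.$$
These are the blocks of a Fenwick tree [17]. At most $Q/L$ of them have length $L$, so $\sum_bL_b\le mQ$. The binary expansion of $j$ partitions $\{1,\dots,j\}$ into at most $m$ blocks $I_b$ with $b\le j$.

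Put $T=\lfloor S/(4mQ)\rfloor$. If $T=0$, then $S<4Q^2$ and (7) is trivial. Otherwise $T\ge S/(8mQ)$ and $m=O(\log(2S))$.

Divide the first sweeps into consecutive stages $b=1,\dots,Q$, where stage $b$ has $2L_bT$ sweeps. The stages use at most $S/2$ sweeps in total. Let $\mathcal F_b$ be the record at the end of stage $b$, with $\mathcal F_0$ trivial. The stages serve only the analysis.

By the restart property and Proposition 2(b), each stage $b$ and setting $x$ have an $\mathcal F_b$-measurable forecast $\hat p^{b,x}$ with
$$\mathbb E\bigl[w(p^x(D),\hat p^{b,x})\mid\mathcal F_{b-1}\bigr]=O\Bigl(\frac{r\log^2(2S)}{L_bT}\Bigr).\tag{8}$$
Let $q^{b,x}$ be its smoothing (5), with $L=L_b$ and $\alpha=1/m$. Call block $b$ *good* if
$$\sum_{j\in I_b}\log\frac{p^{x(Y_{<j})}_{Y_j}(D)}{q^{b,x(Y_{<j})}(Y_j)}\le\frac1m.$$
Let $\chi_j$ indicate that blocks $1,\dots,j-1$ are all good. These indicators are nonincreasing, and $\chi_j$ is a function of $D$, the record, and $Y_{<j}$.

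*Step 2: change of measure.* Fix $j$. For each setting $x$, let $Z_x\ge0$ be a function of $D$, the record, and $D'$. Suppose that $\mathbb E[Z_x\mid\mathcal F_{j-1}]\le z$ for a constant $z$ and every fixed $x$. We claim that
$$\mathbb E\bigl[\chi_jZ_{x(Y_{<j})}\bigr]\le3z.\tag{9}$$
For a history $y$ of length $j-1$, define
$$\Gamma(y)=\prod_b\prod_{l\in I_b}q^{b,x(y_{<l})}(y_l),$$
where $b$ ranges over the blocks in the partition of $\{1,\dots,j-1\}$. This product has one transition kernel per position, so $\Gamma$ is a probability distribution. It is $\mathcal F_{j-1}$-measurable.

If $\chi_j=1$ at $y$, then each of these at most $m$ blocks is good, and so $P_D(y)\le e\,\Gamma(y)$. Therefore
$$\mathbb E\bigl[\chi_jZ_{x(Y_{<j})}\bigr]\le e\,\mathbb E\sum_y\Gamma(y)Z_{x(y)}=e\,\mathbb E\sum_y\Gamma(y)\,\mathbb E[Z_{x(y)}\mid\mathcal F_{j-1}]\le3z.$$

*Step 3: bad blocks are rare.* If $b$ is the first bad block, then $\chi_j=1$ for all $j\in I_b$. We can therefore bound the probability of this event by Proposition 3 on $I_b$. We use the filtration that reveals $D$ and the whole record first, and then the outcomes $Y_j$ in order.

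For $j\in I_b$ we have $\mathcal F_{j-1}\subseteq\mathcal F_{b-1}$. Hence (8) also holds conditionally on $\mathcal F_{j-1}$, and (9) applies to $Z_x=w(p^x(D),\hat p^{b,x})$. Summing over the $L_b$ positions gives $W=O(r\log^2(2S)/T)$ in Proposition 3. A union bound over $b$ yields
$$\Pr[\chi_Q=0]\le\sum_bO\Bigl(\frac{r^2m^5L_b\log^2(2S)}T\Bigr)=O\Bigl(\frac{r^2m^7Q^2\log^2(2S)}S\Bigr).\tag{10}$$

*Step 4: the twin.* At least $S/2$ sweeps follow the last stage, and $D,D'$ are independent draws from the final posterior. By the restart property and Proposition 2(a), applied to each of the $r$ outcomes,
$$\mathbb E\bigl[h(p^x(D),p^x(D'))\mid\mathcal F_{j-1}\bigr]\le2r/\sqrt S$$
for every fixed $x$. By (9),
$$\mathbb E\bigl[\chi_j\,h\bigl(p^{x(Y_{<j})}(D),p^{x(Y_{<j})}(D')\bigr)\bigr]\le6r/\sqrt S.$$
Apply Proposition 4 for fixed $D$, record, and $D'$, and then average. Its first term is at most $48rQ/\sqrt S$, and (10) bounds the second. $\blacksquare$

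According to **Theorem 1**, error $\eta\le1$ is reached with
$$S=O(r^2Q^2/\eta^2)+\tilde O(r^2Q^2/\eta)$$
copies per state. The theorem also applies outside unlearning. For a given prior, one task-independent measurement strategy reproduces every adaptive single-copy protocol with boundedly many outcomes per shot, at nearly quadratic cost.

**Corollary 1 (known source).** *For every fixed request and every $Q$-shot training procedure, TWINE satisfies (2) with $\eta=\eta(Q,S)$. Moreover:*

*(a) If retraining on fresh copies comes within $\varepsilon$ of a target $\theta^{\mathrm r}(D,F)$ with probability at least $1-\delta$, then TWINE does so with probability at least $1-2\delta-2\eta$. Both probabilities include the draw of $D$.*

*(b) If TWINE is run with a product prior, then for every dataset and fixed $F$, the retained twins and the new model have exactly the joint law they would have if TWINE had never received the states in $F$.*

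*Proof.* The model is a function of the transcript, so Theorem 1 gives (2). For (a), apply (1) to the event of missing the target, for fixed $D$ and $D'$, and average. For (b), each twin is computed from copies of its own state and independent randomness, and retraining reads only the retained twins. $\blacksquare$

Part (a) gives the distance criterion of [1], averaged over the source, without convexity or a Newton remainder. Part (b) holds even when the prior is wrong.

The same twins serve any number of fixed requests, each with the guarantee (2). If requests are instead chosen in response to models trained on the twins, the whole interaction is one procedure. Theorem 1 then applies with $Q$ equal to its total number of shots.

**Corollary 2 (known request law).** *Fix $n$, $N$, $S$, a $Q$-shot training procedure, and a law for $F$. There is a finitely supported distribution over priors such that TWINE, run with a prior drawn from it, satisfies*
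$$\mathbb E_{F,D'}\,h\bigl(P_D^F,P_{D'}^F\bigr)\le2\eta(Q,S)\qquad\text{for every dataset }D.$$

*Proof.* Write $\eta=\eta(Q,S)$. Let $R_\mu(D)$ be the left side when the prior $\mu$ is used and the true dataset is $D$.

Changing every state by at most $\gamma$ in trace norm changes the law of $D'$ by at most $NS\gamma$ in $\ell_1$. It changes $P_D^F$ by at most $\sqrt{Q\gamma}$ in the metric $\sqrt h$. The functions $R_\mu$ are thus uniformly equicontinuous. Choose a finite net $\mathcal N$ of datasets with $\sup_DR\le\max_{\mathcal N}R+\eta/2$ for every convex combination $R$ of these functions.

Consider the convex hull of the vectors $(R_\mu(D))_{D\in\mathcal N}$, where $\mu$ ranges over priors on $\mathcal N$. Suppose it misses the open convex set of vectors whose coordinates are all below $3\eta/2$. A separating hyperplane then gives a probability vector $\lambda$ with
$$\sum_{D\in\mathcal N}\lambda(D)R_\mu(D)\ge3\eta/2\qquad\text{for all }\mu.$$
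Taking $\mu=\lambda$ contradicts Corollary 1. Some finite convex combination is therefore below $3\eta/2$ on $\mathcal N$, and at most $2\eta$ everywhere. $\blacksquare$

The priors in **Corollary 2** may be correlated. Its guarantee therefore concerns the published model, and it does not assert exact erasure from the retained twins.

## V. Performance Limits

We now allow any record made from $S$ adaptive single-copy measurements per state, each with any finite number of outcomes. The argument combines Assouad's method with the uncertainty relation for anticommuting observables, which is also used for Pauli estimation in [18].

**Theorem 2.** *Each statement below holds for some number of qubits, some product prior, and some $Q$-shot procedure with $r=2$. The request deletes one sample, chosen uniformly from a fixed set.*

*(a) For all $Q,S\ge1$, every substitute dataset $D'$ computed from such a record satisfies*
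$$\mathbb E\,h\bigl(P_D^F,P_{D'}^F\bigr)\ge\tfrac12\bigl(1-e^{-Q/(96\sqrt S)}\bigr).$$

*(b) Let $Q\ge24$. Suppose a rule maps the record and the request to a model whose law, given $D$ and $F$, is within total variation $1/5$ of $P_D^F$ on average. Then $S\ge\frac14\lfloor Q/24\rfloor^2$.*

*Proof.* Take pairwise anticommuting Pauli operators $\gamma_1,\dots,\gamma_M$ on $n=\lceil M/2\rceil$ qubits. For uniform $z\in\{\pm1\}^M$, let
$$\rho_z=2^{-n}\Bigl(I+\kappa\sum_jz_j\gamma_j\Bigr),\qquad\kappa=\frac1{2\sqrt M}.$$
Anticommutation gives $\|\sum_jv_j\gamma_j\|=\|v\|_2$ for real $v$, so $\rho_z\ge2^{-n-1}I$.

The dataset consists of $\rho_z$ and $M$ known auxiliary samples. The request deletes a uniformly random auxiliary sample $j$. When $j$ is absent, the procedure measures $\gamma_j$ on $Q$ copies of $\rho_z$ and outputs the sample mean.

For a nonzero POVM element $E$, put $\tau_j=\mathrm{Tr}[E\gamma_j]/\mathrm{Tr}E$. The norm identity implies $\sum_j\tau_j^2\le1$. Let $z^j$ be $z$ with sign $j$ flipped. The probabilities of $E$ under $\rho_z$ and $\rho_{z^j}$ differ by $2\kappa|\tau_j|\,2^{-n}\mathrm{Tr}E$, and both are at least $2^{-n-1}\mathrm{Tr}E$. For one measurement, the $\chi^2$ divergences summed over $j$ are therefore at most $8\kappa^2=2/M$.

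Let $\Pi_z$ be the law of the record. Since $\mathrm{KL}\le\chi^2$, the chain rule gives $\sum_j\mathrm{KL}(\Pi_z\|\Pi_{z^j})\le2S/M$. By Pinsker's inequality and Jensen's inequality, any guess $\hat z_j$ made from the record and $j$ satisfies
$$\Pr[\hat z_j=z_j]\le\frac12+\frac{\sqrt S}{2M}.\tag{11}$$

(a) Take $M=\lceil2\sqrt S\rceil\le3\sqrt S$, and guess $z_j$ by the sign of the expectation of $\gamma_j$ in the substitute for $\rho_z$. By (11), the guess is wrong with probability at least $1/4$. In that case the two laws of one shot are at least $\kappa/2$ apart in total variation, so their affinity $1-h/2$ is at most $1-\kappa^2/8$. Affinities multiply over independent shots, and the sample mean is a sufficient statistic. The two model laws thus have $h\ge2(1-e^{-Q/(32M)})$, which proves (a).

(b) Take $M=\lfloor Q/24\rfloor$. By Hoeffding's inequality, the retrained model has sign $z_j$ with probability at least $1-e^{-Q/(8M)}>19/20$. The sign of the output of the rule is then correct with probability at least $3/4$. Eq. (11) gives $S\ge M^2/4$. $\blacksquare$

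According to **Theorem 2**, the leading term of (7) is optimal for binary shots up to a constant. No single-copy scheme, with or without twins, can lower the exponent of $Q$ for all procedures. The hard procedure repeats a single setting, so adaptivity in training raises the worst-case cost by at most logarithmic factors.

Finally, some restriction on the data or the request is necessary. The following is the Pauli lower bound of [5], [19], restated for deletion.

**Proposition 5.** *For every $n$, there is a one-shot binary procedure for which matching retraining within total variation $1/8$, for every dataset and every request, requires $S\ge2^n/16$ with single-copy measurements.*

*Proof.* Let the pattern of deletions among $2n$ auxiliary samples name a Pauli operator $\gamma\ne I$, which the procedure measures once on one further state. Take this state to be $2^{-n}(I\pm\gamma/2)$. Retraining returns the sign with probability $3/4$. For every $\gamma$, the records for the two signs must therefore be at least $1/4$ apart in total variation.

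Every $E\ge0$ satisfies $\sum_{\gamma\ne I}\mathrm{Tr}[E\gamma]^2\le(2^n-1)(\mathrm{Tr}E)^2$. Let $\Pi_0$ be the law of the record for the maximally mixed state. The $\chi^2$ bound and the chain rule, averaged over the $4^n-1$ operators, give a $\gamma$ with $\mathrm{KL}(\Pi_0\|\Pi_{\gamma,\pm})\le S/2^{n+1}$ for both signs. By Pinsker's inequality, its two records are at most $\sqrt{S/2^n}$ apart. $\blacksquare$

## VI. Conclusion

Consuming quantum data does not rule out retraining. With a known source, or a known procedure and law of data-independent requests, $\tilde O(Q^2)$ single-copy measurements per state replace $Q$ adaptive shots with boundedly many outcomes. The bound holds at any circuit depth, and its exponent is optimal.

The result is information-theoretic. The measurement (3) acts on all qubits of a copy and may be very expensive to compute and implement, so Pauli shadows remain preferable for small light cones. It remains open which sources admit efficient twins, whether the logarithms in (7) can be removed, and what the optimal dependence on $r$ is.
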